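# How Many Moments of the Propagation Times Determine a Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many moments of the pairwise propagation times are needed to infer the topology of a diffusion network with independent edge delays. On a tree the means suffice, and higher moments have been proposed for general graphs. We show that the number required is polynomial in the maximum degree $\Delta$. If the hazard rates of the delays lie in $[1/2,2]$, then $O(\Delta\log\Delta)$ moments determine the graph stably, with no further knowledge of the delay laws. Conversely, for every $k$ there are two non-isomorphic graphs on $\mathrm{poly}(k)$ vertices, with exponential delays of nearly equal rates, in which every pair of vertices has exactly the same first $k$ moments. Exact coincidences also occur with identically distributed delays, for a dense set of delay laws. For unit exponential delays, we construct $n$-vertex graphs whose moments up to order $n^c$ agree to within $\exp(-n^{1/21})$ standard deviations, although $O(n^2\log n)$ cascades reveal the graph.

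**Index Terms.** Network topology inference, information cascades, method of moments, first-passage percolation, identifiability.

## I. Introduction

When a rumor or an infection spreads, the times at which individuals are reached are often easier to record than the contacts that carried it. A standard model gives each edge of an unknown graph an independent random delay. The *propagation time* $X_{u,v}$ is the smallest total delay of a path from $u$ to $v$, and a *cascade* from $u$ is one sample of $(X_{u,v})_v$. The task is to infer the graph.

Most work on this task assumes a parametric spreading model. Likelihood methods were introduced in [2], [3], and sample bounds were proved in [4]–[6]. In particular, Abrahao et al. [5] showed that $O(n\Delta\log n)$ cascades from random sources recover any $n$-vertex graph of maximum degree $\Delta$. For exponential delays they also proved the bound $\mathrm{poly}(\Delta)\log n$. A kernel method for unknown delay laws appears in [7].

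Ji, Tang, Tay and Chong [1] proposed working with moments, and asked when moment information allows perfect reconstruction. Their theory covers trees, where mean propagation times are proportional to distances. For general graphs they proved that $X_{u,v}$ cannot have the law of a single edge delay if some path from $u$ to $v$ visits a third vertex [1, Theorem 2]. They suggested on this basis that higher moments can detect edges, and designed a heuristic that uses two moments. Whether any fixed number of moments determines the graph was left open.

Related problems suggest a positive answer. The mean hitting times of a random walk determine a weighted graph up to scale, by an explicit formula (see [8]). Pair correlations determine an Ising model without external field [9]. On trees, low-order moments of delays even reveal hidden vertices [10].

We show that the answer for cascades is negative, and determine the required number of moments up to a polynomial. There are three results.

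1. $O(\Delta\log\Delta)$ moments suffice when the hazard rates lie in $[1/2,2]$.
2. $\Delta^c$ moments do not suffice, even when known exactly. Moreover, for each fixed $k$, the first $k$ moments fail for a dense set of known, identically distributed delay laws.
3. For unit exponential delays, any method that uses $\Delta^c$ moments needs exponentially accurate estimates of them.

To our knowledge, the negative results are new even for the means. The closest non-identifiability theorem is due to Lalovic and Kiss [11]. It concerns infection times recorded without vertex labels, whereas we keep all labels and use every source. Our formulation of the third result follows the lower bounds for mean-based trace reconstruction [12], [13].

Section II fixes the model and Section III states the theorems. Section IV builds networks in which all moment equations reduce to $k$ equations, and Section V solves these. Section VI lists what remains open. Longer proofs are in the appendices.

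## II. Graph Model

A *network* is a connected simple graph with independent positive edge delays. The delays are *regular* if each has a density whose hazard rate lies in $[1/2,2]$ on $(0,\infty)$. Their laws may differ between edges. We write $\operatorname{sd}$ for standard deviation, and $c,C$ for positive absolute constants that may change between occurrences.

**Definition 1.** Write $X\approx_{k,\epsilon}X'$ if every real polynomial $p$ of degree at most $k$ satisfies
$$|\mathbb Ep(X)-\mathbb Ep(X')|\le\epsilon\min\{\operatorname{sd}p(X),\operatorname{sd}p(X')\}.$$
Two networks on the same vertex set are *$(k,\epsilon)$-equivalent* if $X_{u,v}\approx_{k,\epsilon}X'_{u,v}$ for all $u,v$.

For $\epsilon=0$, this says that the first $k$ moments of all propagation times coincide. The definition does not depend on the unit of time.

**Definition 2.** A *moment method of order $k$ and tolerance $\epsilon$* accesses the network only through queries $(u,v,p)$ with $\deg p\le k$. Each answer is an arbitrary number within $\epsilon\operatorname{sd}p(X_{u,v})$ of $\mathbb Ep(X_{u,v})$.

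Tolerance $\epsilon$ is the standard error of an average over $\epsilon^{-2}$ cascades from $u$. If two networks with different graphs are $(k,\epsilon)$-equivalent, the exact answers for one are valid answers for the other. Every such method then fails on one of them with probability at least $1/2$.

## III. The Number of Moments Needed for Reconstruction

**Theorem 1.** *For every $\Delta\ge2$, a moment method of order at most $C\Delta\log\Delta$ and tolerance $1/(2000\Delta)$ reconstructs the graph of every network with regular delays and maximum degree at most $\Delta$.*

*Proof:* See Appendix A. ∎

**Theorem 2.** *Let $k\ge1$.*

*(a) There are two $(k,0)$-equivalent networks with non-isomorphic graphs on at most $(2k)^C$ vertices, whose delays are exponential with rates in $[0.99,1.01]$.*

*(b) Let $F_0$ be any law with a density on $(0,\infty)$, and let $\eta>0$. There are a law $F$ within total variation distance $\eta$ of $F_0$ and two non-isomorphic graphs that are $(k,0)$-equivalent when every delay has law $F$. The law $F$ has a positive density and an exponential tail.*

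*Proof:* See Section V-A for (a) and Appendix C for (b). ∎

Part (b) lies within the i.i.d. model of [1, Section VI]. It does not rely on moment-indeterminate laws, since $F$ is light-tailed.

**Theorem 3.** *Let all delays be exponential with rate $1$. For all sufficiently large $\Delta$ and all $n\ge\Delta$, there are two non-isomorphic graphs on $n$ vertices, of maximum degree at most $\Delta$, that are $\big(\lfloor\Delta^c\rfloor,\exp(-\Delta^{1/21})\big)$-equivalent.*

*Proof:* See Section V-B. ∎

**Corollary 1.** *Let $k^*(\Delta)$ be the least $k$ such that the first $k$ moments of all propagation times determine the graph among networks with regular delays and maximum degree at most $\Delta$. For large $\Delta$,*
$$\Delta^c\le k^*(\Delta)\le C\Delta\log\Delta .$$

*Proof:* Combine Theorems 1 and 2(a). ∎

Taking $n=\Delta$ in Theorem 3 shows that moment methods of order $n^c$ need tolerance below $\exp(-n^{1/21})$. In contrast, $O(n^2\log n)$ raw cascades suffice [5].

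## IV. Balanced Networks

Matching $k$ moments for all pairs imposes $k\binom n2$ equations, and every vertex added to gain a parameter brings new equations. We avoid this by symmetry. Our network has two vertices $v_+,v_-$ with disjoint neighborhoods. Every other vertex is either adjacent to one of them or fixed by an automorphism that exchanges them. We then interchange their labels.

This use of a balance condition is reminiscent of Godsil–McKay switching [14]. The equations that remain are a perturbed Prouhet–Tarry–Escott system [15].

### A. The construction

Fix integers $k\ge1$, $L\ge10^4k^4$ and $Q\ge L^{C_0}$. Here $C_0$ is a large absolute integer, chosen so that all error terms of the form $L^C/\sqrt Q$ below are negligible. Put
$$M=50k,\quad N=2(L-20),\quad m=4N,\quad K=Q^{12},\quad\lambda=Q^{-2}.$$
We choose the time unit so that the default delay law is $\mathrm{Exp}(\lambda)$.

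**Definition 3.** A *bead* of width $K'$ consists of $K'$ internally disjoint two-edge paths between two end vertices. A *tube* is a chain of beads glued end to end. The *crossing time* of a bead or tube is the propagation time inside it between its ends. Let $\mu$ be the mean crossing time of a bead of width $K$ with default delays. The *standard tube of length $\ell$* consists of $\lceil\ell/\mu\rceil$ such beads.

Let $Z=\mathbb Z_N\times\mathbb Z_2$. For $z=(z_1,z_2)$, let $|z|$ be the cyclic distance from $z_1$ to $0$, and put
$$\chi(z)=(-1)^{z_2},\qquad \ell_z=|z|+10 .$$
Start with the vertices $(z,a)\in Z\times\mathbb Z_8$. Call $(z,a)$ a *hub* if $a$ is odd and a *terminal* if $a$ is even. A terminal has sign $\chi(z,a)=\chi(z)(-1)^{a/2}$. Add the following parts.

1. **Ports.** Each hub $(z,a)$ receives $Q^3$ new *port vertices*. Each is adjacent to both terminals $(z,a\pm1)$, and is joined to the hub by its own standard tube of length $1$.
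2. **Long tubes.** Fix an ordering of $Z$. For $y<y'$, with *offset* $z=y'-y$, and for each odd $a$, add two standard tubes. The *straight* tube runs from $(y,a)$ to $(y',a)$ and has length $\ell_z$. The *crossed* tube runs from $(y,a)$ to $(y',a+4)$ and has length $\ell_z+1$.
3. **Apexes.** Join a new vertex $v_+$ to the $m$ positive terminals, and a new vertex $v_-$ to the $m$ negative terminals.

With default delays, this is the *standard network*. It has at most $CLQ^{19}$ vertices. Let $o=(0,0)$, a positive terminal.

**Definition 4.** A network obtained from this one by changing crossed tubes and delay laws is *balanced* if:

- all edges outside the crossed tubes have the same delay law;
- crossed tubes whose offsets have the same $|z|$ and $\chi(z)$ are identical, including their delay laws.

It is *admissible* if, in addition, the common law is $\mathrm{Exp}(\lambda)$ and the crossing time $\tau$ of each crossed tube of offset $z$ satisfies
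$$\mathbb E(\tau-\ell_z-1-\gamma_z)^2\le Q^{-3},$$
for numbers $\gamma_z=\gamma_{-z}$ with $|\gamma_z|\le2/3$. A crossed tube may be replaced here by an edge of constant delay.

**Lemma 1.** *Suppose that a balanced network $H$ has $h$ vertices and satisfies $X_{o,v_+}\approx_{k,\epsilon}X_{o,v_-}$. For every $n\ge h+2$, there are two $(k,\epsilon)$-equivalent networks with non-isomorphic graphs on $n$ vertices and maximum degree at most $h$. They use only delay laws occurring in $H$.*

*Proof:* See Appendix B. ∎

### B. The remaining equations

Take the Chebyshev nodes $t_i=L\sin^2\frac{(2i-1)\pi}{4k}$, for $1\le i\le k$. Their distances from each other and from $0$ and $L$ are at least $L/(4k^2)\ge50M$. Hence the sets
$$Z_{i,\sigma}=\{z:\chi(z)=\sigma,\ t_i\le\ell_z+3<t_i+M\},\qquad\sigma=\pm1,$$
are disjoint and have $2M$ elements each.

In terms of the Chebyshev polynomials $T_r$, the Lagrange polynomials for these nodes are
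$$\varphi_j(t)=\frac1k\Big(1+2\sum_{r=1}^{k-1}T_r(2t_j/L-1)\,T_r(2t/L-1)\Big).$$
We have $|T_r|\le1$ and $|T_r'|\le r^2$ on $[-1,1]$, and $T_r(y)\le e^{r^2(y-1)}$ for $y\ge1$. Thus $|\varphi_j'|\le4k^2/L$ on $[0,L]$, and
$$|\varphi_j(t)|\le2e^{(t-L)_+}\quad\text{for }t\ge0,\tag{1}$$
$$|\varphi_j(t)-\mathbf 1_{\{i=j\}}|\le\frac1{40k}\quad\text{for }|t-t_i|\le M+2.\tag{2}$$

Define $q_j(t)=\int_0^t\varphi_j$, $\ p_j=q_j-q_j'/(m\lambda)$, and
$$\Phi_j=m\big(\mathbb Ep_j(X_{o,v_+})-\mathbb Ep_j(X_{o,v_-})\big).$$
The polynomials $1,p_1,\dots,p_k$ form a basis in degree at most $k$. So $\Phi=0$ exactly when the two propagation times have the same first $k$ moments.

For a terminal $x$ adjacent to the apex $v$, let $Y_x=\min\{X_{o,x},X_{o,v}\}$.

**Lemma 2.** *Every admissible network satisfies the following.*

*(a) $\Phi_j=\sum_x\chi(x)\,\mathbb Eq_j(Y_x)$, where the sum is over terminals.*

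*(b) $\displaystyle\Big|\Phi_j-\sum_{z\ne0}\chi(z)\int_{\ell_z+3}^{\ell_z+3+\gamma_z}\varphi_j\Big|\le11$.*

*(c) $X_{o,v_+}\approx_{k,\epsilon}X_{o,v_-}$ with $\epsilon=\|\Phi\|_\infty$.*

*Proof:* See Appendix B. ∎

By (b) and (2), the crossed tubes with offsets in $Z_{i,\sigma}$ control $\Phi_i$ and have little effect on the other coordinates.

## V. Matching the Moments

### A. Exact matching

*Proof of Theorem 2(a):* Take $L=10^4k^4$ and $Q=L^{C_0}$. For $\theta\in[-\frac12,\frac12]^k$, modify the standard network by multiplying all delays in crossed tubes with offset in $Z_{i,+1}$ by $1+\theta_i/t_i$.

The result is admissible, with $\gamma_z=\theta_i(\ell_z+1)/t_i$ for $z\in Z_{i,+1}$ and $\gamma_z=0$ otherwise. For $z\in Z_{i,+1}$ we have $|\gamma_z-\theta_i|\le0.01$. Lemma 2(b) and (2) give
$$|\Phi_j(\theta)-2M\theta_j|\le11+0.02M+2Mk\cdot\frac{0.51}{40k}\le\frac M3.\tag{3}$$
The continuous map $\theta\mapsto\theta-\Phi(\theta)/(2M)$ therefore sends the cube into itself. At a Brouwer fixed point, $\Phi=0$. Apply Lemma 1 and rescale time so that the default rate is $1$. ∎

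### B. Iterative tuning algorithm

Theorem 3 allows no continuous parameter. We instead add paths that are rarely used. Their effects decrease rapidly with their lengths, so they can serve as the digits of a correction.

In each crossed tube, designate one bead as *open*. A *move in class $(i,\sigma)$* changes all crossed tubes with offset in $Z_{i,\sigma}$ in the same way.

- A move of type $1$ shortens the chain by one unaltered bead other than the open bead.
- A move of type $r$, for $2\le r\le Q$, adds a *detour*: a new path of $r$ edges between the ends of the open bead. Once this bead has $K$ detours, an unaltered bead becomes open.

Let $\delta_r$ be the resulting decrease in the mean crossing time of each tube. It depends on the current open bead. Let $e_i$ denote the $i$-th coordinate vector.

**Lemma 3.** *Suppose that an admissible network was obtained from the standard network by moves, and that each crossed tube has at least $2/\mu$ unaltered beads. In every class $(i,\sigma)$:*

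*(a) $\delta_{r+1}\ge c\,\delta_r/K$ for $1\le r<Q$, and $\delta_Q\le Q^{-2Q}$.*

*(b) A move of type $r$ changes $\Phi$ to $\Phi-2M\sigma\delta_r(e_i+\zeta)$, where $\|\zeta\|_1\le1/2$.*

*Proof:* See Appendix D. ∎

The error in (b) is proportional to $\delta_r$, however small $\delta_r$ is. This is what permits exponential accuracy.

> **Algorithm 1: Iterative tuning**
>
> 1. Start with the standard network.
> 2. If $\|\Phi\|_\infty\le e^{-Q}$, stop.
> 3. Choose $i$ maximizing $|\Phi_i|$, and let $\sigma$ be the sign of $\Phi_i$.
> 4. In class $(i,\sigma)$, make the move of smallest type $r$ with $2M\delta_r\le|\Phi_i|$.
> 5. Return to step 2.

*Proof of Theorem 3:* Initially $\|\Phi\|_1\le11k$, by Lemma 2(b). As long as Lemma 3 applies, step 4 is possible and decreases $\|\Phi\|_1$ by at least $M\delta_r$. The decreases $\delta_r$ therefore sum to at most $11k/M=0.22$. In particular, at most $0.22/\mu$ moves have type $1$.

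If $r\ge2$, then $2M\delta_{r-1}>|\Phi_i|\ge\|\Phi\|_1/k$. By Lemma 3(a), the move multiplies $\|\Phi\|_1$ by at most $1-c/(kK)$. Hence there are at most $CkKQ$ such moves, and they alter at most $CkQ$ beads in any tube.

These bounds preserve the hypotheses of Lemma 3. Each crossed tube starts with at least $11/\mu$ beads, and $\mu\asymp Q^{-4}$ by (4) below, so enough beads remain unaltered. Its mean changes by at most $0.22$. Its variance stays below $CL\mu$, since detours only decrease the second moment of a bead.

The algorithm thus stops, with an admissible network on at most $Q^{20}$ vertices. By Lemma 2(c), $X_{o,v_+}\approx_{k,e^{-Q}}X_{o,v_-}$.

Finally, take $Q=\lceil\Delta^{1/21}\rceil$, $k=\lfloor\Delta^c\rfloor$ and $L=10^4k^4$. For small $c$ and large $\Delta$, we have $Q\ge L^{C_0}$ and $Q^{20}+2\le\Delta$. Apply Lemma 1 and rescale time. ∎

## VI. Conclusion

For regular delays, polynomially many moments in the maximum degree are necessary and sufficient to determine a graph. The reconstruction of trees from mean propagation times therefore has no extension to all graphs that uses a fixed number of moments of these times.

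The lower bounds are worst-case statements with large constants, and they leave three questions.

1. What is the exponent of $k^*(\Delta)$?
2. Can the moments in Theorem 3 be made exactly equal?
3. Do low-order *joint* moments within a cascade determine the graph? The heuristic of [1] uses statistics $\mathbb E|X_{w,u}-X_{w,v}|^j$ as proxies for $\mathbb EX_{u,v}^j$. Our theorems concern the latter quantities, and the proxies may carry additional information.

## Appendix A: Proof of Theorem 1

We begin with a standard property of exponential delays; see [16] for related bounds.

**Lemma A.1.** *If all delays are exponential, every propagation time $X$ satisfies $\mathbb EX^{j+1}\le(j+1)\,\mathbb EX\,\mathbb EX^j$ for $j\ge1$. In particular, $\mathbb EX^j\le j!\,(\mathbb EX)^j$.*

*Proof:* At time $s$ the infected set contains the source. Memorylessness and monotonicity give $\mathbb P(X>s+t)\le\mathbb P(X>s)\mathbb P(X>t)$. Insert this into
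$$\mathbb EX^{j+1}=j(j+1)\int_0^\infty\!\!\int_0^\infty s^{j-1}\mathbb P(X>s+t)\,ds\,dt.\qquad∎$$

Let $X=X_{u,v}$ and $\epsilon=1/(2000\Delta)$. Couple the regular delays monotonically with unit exponentials. The corresponding propagation time $X^*$ satisfies $X^*/2\le X\le2X^*$, so Lemma A.1 gives $\operatorname{sd}X\le6\,\mathbb EX$.

First query the mean. If the answer exceeds $3$, then $\mathbb EX>2$, so $u,v$ are not adjacent. Otherwise $\mathbb EX\le4$, and Lemma A.1 gives
$$\mathbb Ee^{X/32}\le\mathbb Ee^{X^*/16}\le2.$$

Put $s=50\Delta$. The Laplace transform of each delay at $s$ lies between $1/(1+2s)$ and $2/s$. If $u,v$ are adjacent, then $\mathbb Ee^{-sX}\ge1/(3s)$. If they are not, summing over paths gives
$$\mathbb Ee^{-sX}\le\sum_{r\ge2}\Delta^{r-1}(2/s)^r=\frac1{12s}.$$
It remains to estimate $\mathbb Ee^{-sX}$ with error below $1/(8s)=5\epsilon$.

For $y\ge0$ and $0<\varrho<1$, the Laguerre polynomials $\Lambda_j$ satisfy [17]
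$$|\Lambda_j(y)|\le e^{y/2},\qquad(1-\varrho)\sum_{j\ge0}\varrho^j\Lambda_j(y)=e^{-y\varrho/(1-\varrho)}.$$
Choose $\varrho/(1-\varrho)=32s$, and choose $k\le C\Delta\log\Delta$ with $\varrho^{k+1}\le\epsilon$. The polynomial
$$p(t)=(1-\varrho)\sum_{j\le k}\varrho^j\Lambda_j(t/32)$$
satisfies $|p(t)-e^{-st}|\le\epsilon e^{t/64}$. Thus $\|p(X)-e^{-sX}\|_2\le\sqrt2\epsilon$ and $\operatorname{sd}p(X)\le2$. Querying $p$ gives error at most $(2+\sqrt2)\epsilon<5\epsilon$. ∎

## Appendix B: Proofs of Results in Section IV

*Proof of Lemma 1:* For odd $b$, the reflection $(z,a)\mapsto(z,2b-a)$ reverses all signs. It extends to an automorphism of $H$ that preserves the delay laws and exchanges the apexes. This automorphism fixes the hubs in positions $b$ and $b+4$, together with every vertex of their ports and long tubes.

Every vertex $w$ other than a terminal or an apex is fixed by some such reflection. So $X_{w,v_+}$ and $X_{w,v_-}$ have the same law.

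For times between terminals and apexes, regard each tube as one edge. Translations of $Z$ and the rotation $a\mapsto a+2$ preserve this reduced network and the pair $\{v_+,v_-\}$. They act transitively on terminals. Hence $X_{x,v_+}\approx_{k,\epsilon}X_{x,v_-}$ for every terminal $x$. It follows that $H$ is $(k,\epsilon)$-equivalent to the network $H'$ obtained by interchanging the labels $v_+$ and $v_-$.

In both networks, attach a leaf at $o$ and a pendant path of $n-h-1$ edges at the vertex labeled $v_+$. Give the new edges the common delay law. Each new propagation time is an old one, or zero, plus an independent variable $D$ with the same law in both networks. Equivalence persists, because $\tilde p(t)=\mathbb Ep(t+D)$ has degree at most $k$ and $\operatorname{sd}\tilde p(X)\le\operatorname{sd}p(X+D)$.

Since $H$ has minimum degree at least two, an isomorphism must preserve the pair of attachment vertices. They are adjacent in one graph and nonadjacent in the other. ∎

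We next record the properties of beads. The crossing time $\beta$ of a bead of width $K$ has survival function
$$S_0(b)=\big(e^{-\lambda b}(1+\lambda b)\big)^K,$$
and its density is log-concave. The function $S_0(y/(\lambda\sqrt K))$ is at most $e^{-y}(1+y)$ and tends to $e^{-y^2/2}$ as $K\to\infty$. So $\lambda\sqrt K\beta$ converges with all moments to the Rayleigh law, whose mean is $\sqrt{\pi/2}$. Therefore
$$\mu\asymp Q^{-4},\qquad\operatorname{Var}\beta\asymp\mu^2.\tag{4}$$
Lemma A.1 gives $\mathbb Ee^{18\beta}\le(1-18\mu)^{-1}$. Hence a standard tube of length $\ell\le L$ satisfies
$$\mathbb E(\tau-\ell)^2\le CLQ^{-4},\qquad\mathbb Ee^{18(\tau-\ell)}\le2.\tag{5}$$

Define $d$ on the terminals by $d(0,0)=0$, $d(0,\pm2)=2$, $d(0,4)=4$, and, for $z\ne0$,
$$d(z,0)=d(z,\pm2)=\ell_z+2,\qquad d(z,4)=\ell_z+3+\gamma_z.$$

**Lemma B.1.** *Every admissible network has the following properties.*

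*(a) There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le L^C/Q$ on which $X_{o,v_\pm}>L$ and $|Y_x-d(x)|\le2L^{-2}$ for all terminals $x$. On $\mathcal E$, an optimal path to $(z,4)$ with $z\ne0$ uses exactly one crossed tube, of offset $\pm z$. Optimal paths to other terminals use none.*

*(b) There is a random variable $U$, depending only on delays outside the crossed tubes, that bounds $X_{o,x}$ for all terminals $x$ whatever the crossed tubes are. The variable $W=2e^{(U-L)_+}$ satisfies $\mathbb EW^2\le CL$, and*
$$|\varphi_j(Y_x)|\le W,\qquad|q_j(Y_x)|\le(L+1)W.$$

*Proof:* (a) Give crossed tubes the length $\ell_z+1+\gamma_z$. Let $\mathcal E$ be the event that:

1. every crossing time of a tube is within $L^{-3}$ of the tube's length;
2. every apex edge has delay greater than $L$;
3. no port vertex has delay at most $L$ on both of its terminal edges;
4. each terminal has an edge of delay at most $L^{-3}$ into the port of each of its two neighboring hubs.

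There are $O(LQ^3)$ port tubes and $O(L^2)$ long tubes. By Chebyshev's inequality, (5) and admissibility, the first condition fails with probability at most $CL^8/Q$. The other three fail with probabilities at most $CL^2\lambda$, $CLQ^3(L\lambda)^2$ and $CLe^{-Q/L^3}$, respectively.

On $\mathcal E$, a simple path between terminals with delay at most $L$ avoids the apexes. It consists of long tubes and *steps*, where a step passes through a port between a terminal and a neighboring hub. Each step costs at least $1-L^{-3}$ and can be made at cost at most $1+2L^{-3}$. Assign length $1$ to steps. A route of length $s$ then costs at least $s(1-L^{-3})$, and can be followed at cost at most $s(1+2L^{-3})$.

A route from $o$ to $(z,a)$ with two or more long tubes has length at least $|z|+20=\ell_z+10$. For $z\ne0$, the shortest routes with one long tube have these lengths:

| Tube used | $a=0$ | $a=\pm2$ | $a=4$ |
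|---|---|---|---|
| straight | $\ell_z+2$ | $\ell_z+2$ | $\ell_z+4$ |
| crossed | $\ell_z+5+\gamma_z$ | $\ell_z+3+\gamma_z$ | $\ell_z+3+\gamma_z$ |

For $z=0$, the shortest routes use only steps. The minimum length is therefore $d(x)\le L-6$ in all cases. A route that violates the stated rule about crossed tubes is longer by at least $1/3$, which exceeds the errors above.

(b) For each terminal $x$, fix a route from $o$ with at most four steps and at most one straight tube. Use the fastest available port edge at each step, and let $U_x$ be the total delay.

This is a sum of at most nine terms. Each is a standard crossing time or an $\mathrm{Exp}(Q)$ variable, and the tube lengths sum to less than $L$. By (5) and Hölder's inequality, $\mathbb Ee^{2(U_x-L)}\le2$. Take $U=\max_xU_x$ and apply (1). ∎

*Proof of Lemma 2:* (a) Fix an apex $v$, and put $X=X_{o,v}$. Let $X'_x$ be the propagation time from $o$ to $x$ with $v$ deleted. Given these times, $X$ has hazard rate $\lambda\,\#\{x\sim v:X'_x\le t\}$ at time $t$. Also $Y_x=\min\{X'_x,X\}$ for $x\sim v$. For any polynomial $q$, it follows that
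$$\mathbb Eq'(X)=\lambda\sum_{x\sim v}\mathbb E\int_{Y_x}^Xq'(t)\,dt=\lambda\sum_{x\sim v}\mathbb E\big[q(X)-q(Y_x)\big].$$
Thus $m\,\mathbb Ep_j(X)=\sum_{x\sim v}\mathbb Eq_j(Y_x)$. Subtract the identities for the two apexes.

(b) Replace each $Y_x$ in (a) by $d(x)$. By Lemma B.1 and (1), the total error is at most $8mL^{-2}$ on $\mathcal E$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $L^C/\sqrt Q$. Together these errors are below $1$. The resulting sum is
$$q_j(0)-2q_j(2)+q_j(4)+\sum_{z\ne0}\chi(z)\big[q_j(\ell_z+3+\gamma_z)-q_j(\ell_z+2)\big].$$
The first three terms contribute at most $8$ in absolute value. After subtracting the integrals in the statement, the terms with $z=(z_1,0)$ and $z=(z_1,1)$ cancel for $z_1\ne0$. Only $z=(0,1)$ remains, and it contributes at most $2$.

(c) Fix either apex, with $X$ as in (a), and let $p$ be nonconstant of degree at most $k$. Normalize it so that $\mathbb Ep(X)=0$ and $\operatorname{sd}p(X)=1$. Let $\xi\sim\mathrm{Exp}(m\lambda)$.

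The event that $X>L$ and $X'_x\le L$ for all $x\sim v$ contains $\mathcal E$, so it has probability at least $1/2$. Conditionally on it, $X$ has the law of $L+\xi$. Hence $\mathbb Ep(L+\xi)^2\le2$.

The Laguerre polynomials are orthonormal for the unit exponential law, so
$$p\big(L+y/(m\lambda)\big)=\sum_{j\le k}c_j\Lambda_j(y),\qquad\sum_jc_j^2\le2.$$
Their explicit formula gives $|\Lambda_j(y)|\le(1+|y|)^j\le2$ for $j\le k$ and $|y|\le m\lambda L$. Thus $|p|\le4\sqrt k$ on $[0,L]$.

Let $P(t)=\mathbb Ep(t+\xi)$, so that $P'=m\lambda(P-p)$. By memorylessness, $|P|\le4\sqrt k+\sqrt2$ on $[0,L]$. Hence $|P'|\le10m\lambda\sqrt k$ there. Since $P=P(0)+\sum_jP'(t_j)q_j$, we have $p=P(0)+\sum_jP'(t_j)p_j$. Therefore
$$|\mathbb Ep(X_{o,v_+})-\mathbb Ep(X_{o,v_-})|\le10\lambda k^{3/2}\|\Phi\|_\infty\le\|\Phi\|_\infty.\qquad∎$$

## Appendix C: Proof of Theorem 2(b)

Laws whose hazard rate is a positive step function with finitely many pieces are dense, in total variation, among laws with a density. Choose such a law $F_1$ within $\eta/2$ of $F_0$.

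Take $Q=L^{C_0}$, with $L$ to be chosen. After a change of time unit, the hazard rate of $F_1$ equals $\lambda$ on $(0,a/\lambda)$ and lies in $[\lambda/b,b\lambda]$ everywhere. Here $a>0$ and $b\ge1$ do not depend on $L$.

*Step 1: constant tubes.* For $\theta\in[-\frac12,\frac12]^k$, start with the standard network. Replace each crossed tube with offset $z\in Z_{i,+1}$ by an edge of constant delay $(\ell_z+1)(1+\theta_i/t_i)$. This network is admissible, and (3) holds.

*Step 2: changing the law to $F_1$.* Replace every exponential delay by one of law $F_1$, using the monotone coupling. Delays below $a/\lambda$ are unchanged. The others remain at least $a/\lambda$ and grow by a factor of at most $b$. Thus $X_{o,v_\pm}$ is unchanged if it was below $a/\lambda$.

Before the change, $X_{o,v_\pm}\le U+\xi$, where $\xi\sim\mathrm{Exp}(m\lambda)$ is the smallest delay at the apex. By Lemma B.1(b), for large $L$,
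$$\mathbb P(U+\xi\ge a/\lambda)\le2e^{-ma/2}.$$
For fixed $k$ and $b$, the coefficients of $p_j$ and the first $2k$ moments of $b(U+\xi)$ grow at most polynomially in $L$. Since $m\asymp L$, Cauchy–Schwarz shows that the change in $\Phi$ tends to zero uniformly in $\theta$. Fix $L$ so that it is at most $1$ in each coordinate.

*Step 3: putting $\theta$ into the law.* Let $J$ be a large integer and $s_i=J^{-3i}$. The intervals $(s_i/J,s_iJ)$ are disjoint and lie in $(0,a/\lambda)$. Obtain $F_\theta$ from $F_1$ by changing the hazard rate on the $i$-th interval to
$$\lambda_i=\lambda/(1+\theta_i/t_i).$$
Replace each constant edge with offset $z\in Z_{i,+1}$ by a chain of
$$\Big\lceil\frac{(\ell_z+1)\lambda}{s_i\sqrt{\pi/2}}\Big\rceil$$
beads of width $s_i^{-2}$. The graph does not depend on $\theta$. Give every edge the law $F_\theta$, so that the network is balanced.

Let $J\to\infty$, allowing the parameters $\theta$ to vary along any convergent sequence. The density of $F_\theta$ is uniformly bounded, and its value at $s_iy$ tends to $\lambda_i$ for each $y>0$. So a two-edge path has delay at most $s_iy$ with probability $(1+o(1))s_i^2\lambda_i^2y^2/2$.

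A new bead's crossing time, divided by $s_i$, therefore converges to a Rayleigh law of mean $\sqrt{\pi/2}/\lambda_i$. All its normalized moments are bounded, by comparison with exponential delays. By Chebyshev's inequality, the crossing time of the chain converges to $(\ell_z+1)(1+\theta_i/t_i)$, again with all moments bounded.

The rest of the graph is fixed, and $F_\theta\to F_1$ in total variation with bounded moments. Consequently $\Phi(\theta)$ converges uniformly to its value in Step 2.

For large $J$, it follows from (3) that $|\Phi_j(\theta)-2M\theta_j|\le M$ on the cube. Brouwer's theorem again gives a zero $\theta$ of $\Phi$. Take $F=F_\theta$, apply Lemma 1, and restore the time unit. ∎

## Appendix D: Proof of Lemma 3

Let $S$ be the survival function of the open bead. It has fewer than $K$ detours, each stochastically at least as slow as a two-edge path. Hence $S_0^2\le S\le S_0$, and $S/S_0$ is nonincreasing.

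Let $G_r(b)=\mathbb P(\mathrm{Poisson}(\lambda b)\ge r)$, the distribution function of the delay of an $r$-edge path. Then
$$\delta_1=\mu,\qquad\delta_r=\int_0^\infty S(b)G_r(b)\,db\quad(r\ge2).$$

**(a)** Put $b_0=1/(2\lambda\sqrt K)\asymp\mu$. Since $S_0(b)\ge e^{-K\lambda^2b^2/2}$, we have $S(b_0)\ge1/2$. Thus
$$\delta_2\ge\frac{b_0}4G_2(b_0/2)\ge c\mu/K.$$
Because $G_r$ is increasing, the integral of $SG_r$ over $[b_0/2,b_0]$ is at least half of that over $[0,b_0/2]$. So at least a third of $\delta_r$ comes from $b\ge b_0/2$. For such $b$, comparison of consecutive Poisson probabilities gives
$$\frac{G_{r+1}(b)}{G_r(b)}\ge\frac{\lambda b}{r+1+\lambda b}\ge\frac c{Q\sqrt K}\ge\frac cK .$$
Finally, $G_Q(b)\le(\lambda b)^Q/Q!$. Lemma A.1 yields $\delta_Q\le\lambda^Q\mu^{Q+1}\le Q^{-2Q}$.

**(b)** We first consider one tube. The move replaces a bead time $\beta$ by some $\beta'\le\beta$, with $\beta'=0$ for type $1$. Let $\rho$ be the total time of the other beads. Let $B$ be independent of everything else, with density $\mathbb P(\beta'\le b<\beta)/\delta_r$. For every Lipschitz function $\psi$, Fubini's theorem gives
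$$\mathbb E\psi(\rho+\beta)-\mathbb E\psi(\rho+\beta')=\delta_r\,\mathbb E\psi'(\rho+B).\tag{6}$$

We claim that $\mathbb EB\le(r+1)\mu$. For $r=1$, we have $\mathbb EB=\mathbb E\beta^2/(2\mu)\le\mu$. For $r\ge2$, the function $G_r(b)/b^r$ is nonincreasing. So the density of $B$ is $b^rS_0(b)$ times a nonincreasing function. By Lemma A.1,
$$\mathbb EB\le\frac{\int b^{r+1}S_0(b)\,db}{\int b^rS_0(b)\,db}\le(r+1)\mu .$$

The sum $\rho$ includes at least $1/\mu$ unaltered beads. Their total has a log-concave density, with variance at least $c\mu$ by (4). A log-concave density is unimodal and is bounded by the reciprocal of its standard deviation [18, Section 5]. Shifting $\rho$ by $b$ therefore changes its law by at most $Cb/\sqrt\mu$ in total variation. Consequently, any two of $\rho+\beta$, $\rho+\beta'$ and $\rho+B$ are at total variation distance at most
$$C(r+1)\sqrt\mu\le C/Q.\tag{7}$$

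Now modify the $O(L^2)$ tubes of the class one at a time, and follow the sum in Lemma 2(a). Its proof used only that the apex edges are exponential, so this sum equals $\Phi_j$ at every stage.

With all other delays fixed, $Y_x$ has the form $\min\{A,A'+\tau_e\}$ as a function of the crossing time $\tau_e$ of a tube $e$. The derivative of $\sum_x\chi(x)q_j(Y_x)$ with respect to $\tau_e$ is therefore, almost everywhere,
$$g_e=\sum_x\chi(x)\varphi_j(Y_x)\,\mathbf 1\{e\text{ lies on every path attaining }Y_x\}.$$
By (6), modifying $e$ decreases $\Phi_j$ by $\delta_r$ times the expectation of $g_e$ under a hybrid law. In this law, earlier tubes are modified, $e$ has time $\rho+B$, and later tubes are unchanged.

By (7), the hybrid law of the crossed tube times is within $CL^2/Q$ of their original law in total variation. Moreover, $|g_e|\le2mW$, and $W$ is independent of those times. We may thus replace every hybrid law by the original one. The total decrease in $\Phi_j$ is
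$$\delta_r\Big(\mathbb E\sum_eg_e+O(L^C/Q)\Big).$$

Optimal paths are almost surely unique. On $\mathcal E$, Lemma B.1(a) gives
$$\sum_eg_e=\sigma\sum_{z\in Z_{i,\sigma}}\varphi_j(Y_{(z,4)}).$$
Each of these $2M$ arguments is within $M+2$ of $t_i$, so (2) applies. The event $\mathcal E^c$ contributes $O(L^C/\sqrt Q)$, by Cauchy–Schwarz. Hence the decrease is $2M\sigma\delta_r(\mathbf 1_{\{i=j\}}+\zeta_j)$, where
$$|\zeta_j|\le\frac1{40k}+\frac{L^C}{\sqrt Q}\le\frac1{2k}.$$
Summing over $j$ gives $\|\zeta\|_1\le1/2$. ∎
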